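# Noise Cancels the Entropy Bonus: What Distributional Creative Reasoning Optimizes at Finite Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Creative Reasoning (DCR) protects the diversity of a reasoning policy with two regularizers, an entropy bonus and a similarity kernel. Its guarantees concern a noise-free flow, while its account of collapse relies on Wright–Fisher batch noise. We ask what DCR optimizes under that noise when the policy starts spread over very many traces. We prove an *entropy cancellation theorem*. Let $\gamma\to0$ be the noise level, let $\varepsilon$ be the entropy weight, and let the training time satisfy $1\ll T\le e^{o(1/\gamma)}$. For finitely many strategies, each with arbitrarily many paraphrases, (i) the policy approaches the optimum of the objective **with the entropy term deleted**; (ii) it becomes uniform on its surviving traces; and (iii) there are $(1+o(1))\,2\varepsilon/(\gamma\log T)$ survivors. The kernel thus decides which strategies are used, and entropy decides how many traces represent them. For arbitrary verifier-gated kernels of moderate weight, accuracy tends to one at every entropy weight, even when the accuracy of the noise-free equilibrium tends to zero.

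## 1 Introduction

**Two levers against collapse.** Ruiz Luyten and van der Schaar (2026), henceforth RS, model the training of a reasoning model as a flow on distributions over traces. Their DCR objective adds entropy to expected utility and subtracts a kernel energy. The flow converges to a unique interior equilibrium. At that equilibrium entropy has a price: it assigns mass to every incorrect trace, and it favors strategies that can be phrased in many ways.

**Why the number of traces matters.** RS model mini-batch sampling by Wright–Fisher noise. With the trace space and the time horizon fixed, weak noise is a small perturbation. A language model, however, has far more traces than any batch can contain. Individual probabilities then lie at or below the noise level, and traces can disappear in large numbers.

**The central question.**

> *When traces are too numerous for the noise to be negligible, which objective does DCR optimize, and what remains of each lever?*

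**Our answer: entropy cancellation.** The noise does not keep the policy near the DCR equilibrium, and throughout our time window it does not collapse the policy either. It removes traces selectively, until the entropy term has no influence on the objective being maximized. The kernel term is unaffected.

**Contributions.**

1. **The effective objective.** We identify the limit of noisy DCR at every diverging, subexponential training time, with no upper bound on the number of traces (Theorem 4.1).
2. **A sharp count.** We determine the number of surviving traces, including the constant, and show that they carry equal mass (Theorem 4.1).
3. **A revised trade-off.** We compute the limiting accuracy for gated kernels and show that it does not depend on the entropy weight (Corollary 5.1 and Theorem 5.2).

**Road-map.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the main theorem, Section 5 draws its design consequences, and Section 6 concludes. Appendices A–E contain the proofs.

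## 2 Related Work

**Sampling noise in reasoning training.** The objective, the diffusion and the grouping of traces into "lumps" all come from RS. Rad et al. (2026) also identify Wright–Fisher noise in GRPO. Hong et al. (2026) and Li et al. (2026) study the loss of under-sampled traces and modes. Huang et al. (2026) analyze concentration on a single strategy.

**Entropy in finite populations.** The entropic replicator equation is that of Sato and Crutchfield (2003). Nicole et al. (2017) observed that its finite-population version has absorbing boundaries, and studied fixation times in two-strategy games. The fact that entropy does not prevent extinction is therefore known.

**Extinction cascades.** The closest rigorous result is that of Roitershtein et al. (2019). For a fixed number of types, they give conditions under which the type that is least fit at equilibrium disappears first. Successive extinctions are studied by Capitán et al. (2017) and Coron et al. (2017). Bansaye et al. (2026) treat a competitive model with many phenotypes, whose support shrinks toward that of the deterministic equilibrium.

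Two of our tools are classical. Treating one type as a one-dimensional diffusion in the field of the others is standard for balancing selection (Takahata, 1990). Appendix E.1 follows the Lyapunov arguments of stochastic approximation (Benaïm, 1999).

**This paper.** To our knowledge, the results are new in two respects:

1. **The whole cascade.** We follow a diverging number of extinctions, starting from arbitrarily small probabilities.
2. **A different limit.** We show that the cascade solves an explicit optimization problem, which differs from the one that drives the dynamics.

## 3 DCR with Batch Noise

### 3.1 Objective and Dynamics

A policy is a probability vector $p$ on $S$ traces. For a utility vector $U$, a kernel matrix $K$, and fixed weights $\varepsilon>0$ and $\beta\ge0$, put

$$J_0(p)=U^\top p-\beta\,p^\top Kp,\qquad J(p)=J_0(p)+\varepsilon H[p],$$

where $H$ is Shannon entropy. Our $\beta$ and $\varepsilon$ are the $\lambda\beta$ and $\varepsilon_{\rm tot}$ of RS. The score and the centered fitness are

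$$\phi_i=U_i-2\beta(Kp)_i,\qquad \xi_i=\phi_i-\bar\phi-\varepsilon(\log p_i+H[p]),\qquad \bar\phi=\sum_jp_j\phi_j .$$

We study the unreflected diffusion of RS (their Section 4.3 and Appendix H):

$$dp_i=p_i\xi_i\,dt+\sqrt\gamma\Big(\sqrt{p_i}\,dB_i-p_i\sum_j\sqrt{p_j}\,dB_j\Big).\tag{1}$$

The $B_i$ are independent Brownian motions, and $\gamma$ is inversely proportional to the batch size. A coordinate that reaches zero stays there. We write $A(t)$ for the set of surviving traces and $N(t)=|A(t)|$.

### 3.2 The Many-Trace Regime

All limits are taken as $\gamma\to0$. The data $S,U,K,p(0)$ and the training time $T$ may depend on $\gamma$, subject to the following conditions.

- **(A1) Bounded data.** $|U_i|\le U_{\max}$, and $K$ is positive semidefinite with $K_{ii}\le1$.
- **(A2) Diffuse start.** $\sum_ip_i(0)^2=O(\gamma)$.
- **(A3) Training time.** $T\to\infty$ and $\gamma\log T\to0$.

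Condition (A2) holds if no trace starts with probability above $O(\gamma)$. Condition (A3) includes all polynomial training times. The main theorem also uses:

- **(A4) Lumps.** The traces are partitioned into a fixed number of lumps $L_1,\dots,L_r$, each with initial mass bounded away from zero. For $i\in L_k$ and $j\in L_l$ we have $U_i=\mathsf U_k$ and $K_{ij}=\mathsf K_{kl}$, with $\mathsf U,\mathsf K$ fixed.

A lump represents a strategy, and its traces are paraphrases. Under (A4), $J_0(p)=f(q):=\mathsf U^\top q-\beta q^\top\mathsf Kq$, where $q_k=p(L_k)$. Let $f^\star$ be the maximum of $f$ over probability vectors.

## 4 Entropy Cancellation

### 4.1 The Mechanism

This subsection is heuristic and is not used in the proofs. Removing trace $i$ from an equilibrium lowers $J$ by about $\varepsilon p_i$. The noise needs time about $e^{2\varepsilon p_i/\gamma}$ to do so. By time $T$ it therefore acts like a charge of $\mu=\frac\gamma2\log T$ per surviving trace. If lump $k$ keeps $n_k$ traces, the charged objective is

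$$f(q)+\sum_k\big[\varepsilon q_k\log(n_k/q_k)-\mu n_k\big].$$

The best count is $n_k=\varepsilon q_k/\mu$. With this choice the sum no longer depends on $q$.

A proof must deal with irreversibility. A lump needed at the optimum can be almost wiped out early in training, and lost traces never return.

### 4.2 Synthesis: The Entropy Cancellation Theorem

**Theorem 4.1 (Entropy Cancellation, cf. Appendix E.2).** *Assume (A1)–(A4). For every $\varepsilon>0$, the following limits hold in probability.*

1. ***Effective objective:*** $J_0(p(T))\to f^\star$.
2. ***Equal survivors:*** $\mathrm{KL}\big(p(T)\,\|\,\mathrm{Unif}(A(T))\big)\to0$.
3. ***Number of survivors:*** $N(T)/n_\star\to1$, *where* $n_\star=\dfrac{2\varepsilon}{\gamma\log T}$.

In particular, if $f$ has a unique maximizer, the strategy masses converge to it. The limit then depends on neither $\varepsilon$, the initial masses, nor the numbers of paraphrases. The condition $T\to\infty$ cannot be dropped, because every lump retains non-vanishing mass at bounded times (Lemma A.2).

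**Scope Note:** The results concern the diffusion (1). They do not cover its clipped or reflected variants, or gradient descent on network weights. They are asymptotic and give no rate.

## 5 Consequences for Kernel Design

### 5.1 The Accuracy That Is Reached

Let $\mathcal C$ be the set of correct traces and let $U=\mathbf 1_{\mathcal C}$. Following RS, call $K$ *gated* if it vanishes outside $\mathcal C\times\mathcal C$.

**Corollary 5.1 (Limiting accuracy).** *Assume (A1)–(A4), with $U=\mathbf 1_{\mathcal C}$, $\mathcal C\neq\emptyset$ and $K$ gated. Let $v$ be the minimum of $w^\top\mathsf Kw$ over probability vectors $w$ on the correct lumps. Then, in probability and with $1/0=\infty$,*

$$p(T)(\mathcal C)\to\min\{1,\ 1/(2\beta v)\}.$$

*Proof.* With correct mass $\rho$ distributed according to $w$, we have $f=\rho-\beta\rho^2w^\top\mathsf Kw$. Every maximizer has the stated value of $\rho$. Apply Theorem 4.1. ∎

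The noise-free equilibrium $p^\star$ behaves very differently. Its coordinates lie within a constant factor of one another (Lemma A.1), so $p^\star(L_k)$ is of order $|L_k|/S$.

For example, take $s$ correct strategies, the identity kernel on them, and $0<2\beta\le s$. Suppose that almost all traces are incorrect, and that one strategy has almost all the correct paraphrases.

| | Noise-free equilibrium | Diffusion (1) at time $T$ |
|---|---|---|
| Accuracy | tends to $0$ | tends to $1$ |
| Correct mass | concentrates on one strategy | splits equally among all $s$ |

In this example, noise improves both correctness and strategic diversity.

### 5.2 Kernels Without Lump Structure

**Theorem 5.2 (Arbitrary kernels, cf. Appendix E.3).** *Assume (A1)–(A3). Let $\mathcal C$ be a set of traces whose initial mass is bounded away from zero. Suppose there is a fixed $g>0$ with $\phi_c(p)\ge\phi_i(p)+g$ for all $p$, all $c\in\mathcal C$ and all $i\notin\mathcal C$. Then $p(T)(\mathcal C)\to1$ in probability, for every $\varepsilon>0$.*

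For $U=\mathbf 1_{\mathcal C}$ and any gated kernel, the hypothesis holds with $g=1-2\beta$ whenever $\beta<1/2$. This includes entropy-only training.

## 6 Concluding Insights

In the many-trace regime, the two DCR levers have separate roles. Utility and kernel determine the objective that the strategy masses maximize. The entropy weight determines how many traces are retained. Any remaining trade-off between correctness and diversity comes from the kernel, and it begins exactly at $2\beta v=1$.

We leave two questions open. One is which maximizer is selected when $f$ has several. The other is whether a version of Theorem 4.1(1) holds for a continuum of strategies.

### 6.1 Testable Predictions

Where (1) describes training well, the results predict the following at late times.

1. **Entropy law.** Policy entropy is $\log(2\varepsilon/\gamma)-\log\log T+o(1)$.
2. **Separate levers.** Doubling $\varepsilon$ doubles the number of traces and leaves limiting accuracy unchanged.
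3. **Paraphrase invariance.** With $\beta>0$ and a kernel that is positive definite on the correct strategies, adding paraphrases does not change their limiting shares.

## A Foundations

### A.1 Conventions

Constants $C,C_1,C_2,\dots$ depend only on the fixed data. Further dependence is shown by a subscript, as in $C_h$. A random quantity is *tight* if it is bounded in probability as $\gamma\to0$. We take $\gamma\le1/2$, and we put $\Phi=2U_{\max}+4\beta$ and $c_0=e^{-\Phi/\varepsilon}$. Thus $|\phi_i-\phi_j|\le\Phi$.

**Solutions.** The coefficients of (1) are continuous and tangent to every face of the simplex. Its generator therefore satisfies the positive maximum principle, which on a compact space gives a solution of the martingale problem (Ethier and Kurtz, 1986, Theorem 4.5.4). Our results hold for every solution.

Zeros are absorbing. Indeed, after a zero of $p_i$, Jensen's inequality shows that its conditional mean $y$ satisfies $y'\le y(\Phi+\varepsilon\log(1/y))$ with $y(0)=0$. Osgood's criterion gives $y\equiv0$.

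**Sizes and capacities.** For a policy with support $A$ and $N=|A|$, define

$$x_i=\frac{p_i}\gamma,\qquad M=\frac1{\gamma N},\qquad m_i=M\,e^{(\phi_i-\bar\phi)/\varepsilon}\,e^{\log N-H}\ \ge\ c_0M.\tag{2}$$

Here $M$ is the mean size of a survivor. We call $m_i$ the *capacity* of trace $i$, because $\xi_i=\varepsilon\log(m_i/x_i)$.

**Itô calculus.** We have $dx_i=x_i\xi_i\,dt+d\mu_i$ for martingales $\mu_i$ with $\sum_i\mu_i=0$. The quadratic variation of $\int\sum_ig_i\,d\mu_i$ grows at rate at most $\sum_ix_ig_i^2$. While trace $i$ survives, $\psi(x_i)$ has drift

$$x_i\xi_i\psi'(x_i)+\tfrac12x_i(1-p_i)\psi''(x_i).$$

Each $\psi$ used below is continuous on $[0,\infty)$ and has a locally Lipschitz derivative on $(0,\infty)$. Moreover, $x\psi'^2$, $x\psi''$ and $x\psi'\log x$ are bounded near zero. Itô's formula therefore applies between extinction times and extends across them by continuity.

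### A.2 Equilibria on Faces

Let $\pi^A$ maximize $J$ among policies supported in $A$, and let $V(A)=J(\pi^A)$.

**Lemma A.1 (Faces).** *Let $\pi=\pi^A$, let $p$ be supported in $A$, and put $d=V(A)-J(p)$.*

*(a) For $i,j\in A$, $\pi_i/\pi_j=e^{(\phi_i(\pi)-\phi_j(\pi))/\varepsilon}$. Hence $c_0\le|A|\pi_i\le1/c_0$.*

*(b) We have $\|p-\pi\|_1\le C\sqrt d$. At most $C|A|\sqrt d$ traces of $A$ have $p_i\le\pi_i/2$. For $i\in A$, $|\log(\gamma m_i(p)/\pi_i)|\le C(d+\sqrt d)$.*

*(c) If $E\subset A$ and $b=\pi(E)\le1/2$, then $J(\pi(\cdot\mid A\setminus E))\ge V(A)-\varepsilon b-Cb^2$.*

*Proof.* The entropy term makes $\pi$ positive on $A$, and (a) is the first-order condition. That condition also gives $\gamma m_i(\pi)=\pi_i$ and

$$d=\varepsilon\,\mathrm{KL}(p\|\pi)+\beta(p-\pi)^\top K(p-\pi).$$

For the conditional law in (c), the right side is at most $-\varepsilon\log(1-b)+4\beta b^2$. Pinsker's inequality and (a) give the first two claims of (b). The last follows from $\varepsilon\log(\gamma m_i)=\phi_i-\bar\phi+J_0-J$, since $\phi_i$, $\bar\phi$ and $J_0$ are $C$-Lipschitz in $\ell_1$. ∎

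### A.3 Bounded Times

Put $\chi=\sum_ip_ix_i$ and $\ell=\sum_ip_i|\log x_i|$. By Cauchy–Schwarz, $M\le\chi$. By (A2), $\chi(0)\le C$.

**Lemma A.2 (Early phase).** *Fix $s<\infty$.*

*(a) $\sup_{t\le s}\chi(t)$ is tight.*

*(b) $\mathbb E\int_0^s\ell\,dt\le C_s$.*

*(c) If $p(0)(E)$ is bounded away from zero, then $\sup_{t\le s}1/p(t)(E)$ is tight.*

*Proof.* We use $\xi_i=\phi_i-\bar\phi-\varepsilon(\log x_i-\sum_jp_j\log x_j)$.

(a) The drift of $\chi=\gamma\sum_ix_i^2$ is at most

$$2\,\mathrm{Cov}_p(x,\phi)-2\varepsilon\,\mathrm{Cov}_p(x,\log x)+1\le2\Phi\chi+1.$$

So $e^{-(2\Phi+1)t}(1+\chi)$ is a supermartingale. This proves (a) and gives $\mathbb E\chi(t)\le C_s$ for $t\le s$.

(b) Let $\psi(0)=0$ and $\psi'(x)=\min(\sqrt x,1)$. The process $\gamma\sum_i\psi(x_i)$ stays in $[0,1]$. Its drift is at least

$$-\Phi-2\varepsilon\ell+\tfrac18\sum_{0<x_i<1}p_ix_i^{-1/2}.$$

On $(0,1)$ we have $\frac18x^{-1/2}\ge(2\varepsilon+1)|\log x|-C$. Also $\sum_{x_i\ge1}p_i\log x_i\le\chi$. The drift is therefore at least $\ell-C(1+\chi)$. Integrate and take expectations.

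(c) Let $y=-\log p(E)$. By Jensen's inequality, the $p(\cdot\mid E)$-average of $\log x_i$ is at most $\log\chi+y$. Hence $y$ has drift at most $\Phi+\varepsilon(\ell+\chi+y)+\gamma e^y/2$, and quadratic variation rate at most $\gamma e^y$.

Stop $y$ at any fixed level. The terms involving $\gamma$ then vanish in probability, and Grönwall's inequality bounds the stopped process by

$$e^{\varepsilon s}\Big(y(0)+\int_0^s(\Phi+\varepsilon\ell+\varepsilon\chi)\,dt\Big)+o_{\mathbb P}(1).$$

The first term is tight and does not depend on the level. ∎

## B Extinction and Survival

Fix $h\in(0,1/4]$. Let $\tau\le\tau'$ be stopping times. The set of traces $E$ and the number $m$ below are $\mathcal F_\tau$-measurable, and all estimates are conditional on $\mathcal F_\tau$.

**Lemma B.1 (Low capacity).** *Suppose that $m\ge1/\varepsilon$ and $e\gamma m\le h$, and that $m_i\le m$ on $[\tau,\tau')$ for all $i\in E$. Then*

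$$\mathbb E\int_\tau^{\tau'}|E\cap A(t)|\,dt\le\frac4\gamma+8em|E|\,e^{2\varepsilon m/(1-h)}.$$

*Proof.* Define

$$I(x)=\frac{2\varepsilon}{1-h}\int_x^\infty\log_+\frac my\,dy,\qquad \psi(0)=0,\qquad \psi'(x)=e^{I(x)}\Big(1+\log_+\frac{em}x\Big).$$

For $0<x<em$ we have $1-\gamma x\ge1-h$ and $\psi''<0$. The drift of $\psi(x_i)$ there is at most

$$\varepsilon x\log_+(m/x)\,\psi'+\tfrac{1-h}2x\psi''=-\tfrac{1-h}2e^{I}\le-\tfrac14 .$$

For $x>em$ we have $\psi'=1$, and the drift is at most $-\varepsilon x\le-\frac14$. The expectation is thus at most $4\sum_{i\in E}\psi(x_i(\tau))$. Finally, $\psi(x)\le x+2em\,e^{I(0)}$ and $I(0)=2\varepsilon m/(1-h)$. ∎

For survival we use a soft count. Put $\Gamma=2\varepsilon\log(1/h)$ and

$$Z_E=\sum_{i\in E}(1-e^{-\Gamma x_i})\le|E\cap A|.$$

The next estimate loses only a small *fraction* of $Z_E$, apart from a lower-order term. This is what protects very rare lumps.

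**Lemma B.2 (High capacity).** *Let $m$ be sufficiently large in terms of $h$. Suppose that $m_i\ge e^hm$ on $[\tau,\tau')$ for all $i\in E$, and that $\tau'-\tau\le e^{2\varepsilon(1-2h)m}$. Then, for $y>0$ and $c_h=\varepsilon h/(2\Gamma)$,*

$$\mathbb P\big(Z_E(\tau')<(1-h^2)Z_E(\tau)-y\big)\le e^{-c_hy}.$$

*Proof.* Let $I(0)=0$ and $I'(x)=\min\{\Gamma,2\varepsilon\log_+(m/x)\}$. Then $I(x)=\Gamma x$ on $[0,hm]$, and $I(m)=2\varepsilon(1-h)m$. Put $\psi=1-e^{-I}$. This function is concave, it is constant beyond $m$, and it satisfies

$$(1-e^{-\Gamma hm})(1-e^{-\Gamma x})\le\psi(x)\le1-e^{-\Gamma x}.\tag{3}$$

For $x=x_i<m$ we have $\xi_i\ge\varepsilon h+I'/2$. The drift of $\psi(x_i)$ is therefore at least

$$e^{-I}\big[x\xi_iI'+\tfrac x2(I''-I'^2)\big]\ge e^{-I}\big[\varepsilon hxI'-\varepsilon\mathbf 1_{\{hm<x<m\}}\big].$$

On $(hm,m)$, half of the first term absorbs the second unless $I'(x)<2/(h^2m)$. In that case concavity gives $I(x)\ge I(m)-2/h^2$, and $\psi(x)\ge1/2$ because $m$ is large. Since $\psi'\le\Gamma$, the drift is everywhere at least

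$$c_h\,x\psi'^2-\kappa\psi,\qquad \kappa:=2\varepsilon e^{2/h^2}e^{-2\varepsilon(1-h)m}.$$

Note that $\kappa(\tau'-\tau)\le C_he^{-2\varepsilon hm}$, which is at most $\log2$ for large $m$.

Let $X(t)=e^{\kappa(t-\tau)}\sum_{i\in E}\psi(x_i(t))$. On $[\tau,\tau']$ its drift is at least $c_h/2$ times its quadratic variation rate. So $e^{-c_hX}$ is a supermartingale, and $\mathbb P(X(\tau')<X(\tau)-y)\le e^{-c_hy}$. For large $m$, (3) converts this into the claim. ∎

## C Tracking the Current Face

Let $D=V(A)-J(p)$, where $A$ is the support of $p$. We show that $D$ becomes small and stays small. The obstacle is that almost extinct traces contribute to $D$ but produce almost no drift. We compensate with a function that is strongly concave near zero.

### C.1 A Corrected Lyapunov Function

For $R\ge1$, let $a=R^{-2}$, $u(0)=0$ and $u'(x)=R\log_+(a/x)$. Then

$$0\le u\le1,\qquad xu'^2\le1,\qquad u(x)\le Rx(1+|\log x|).$$

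Define

$$Y=-\frac J\gamma+\sum_iu(x_i),\qquad G=\sum_{i\in A}x_i\xi_i^2,\qquad N^\circ=\#\{i:0<x_i<a\}.$$

The drift of $J/\gamma$ is $G-\frac\varepsilon2(N-1)-\beta(\sum_ip_iK_{ii}-p^\top Kp)$. Hence $Y$ has drift at most

$$-G+CN+\sum_ix_i\xi_iu'(x_i)-\tfrac R4N^\circ,$$

and quadratic variation rate at most $\sum_ix_i(u'(x_i)-\xi_i)^2$. When we add half the latter to the former, the cross terms cancel:

$$\text{drift of }e^Y\ \le\ e^Y\big(C_1N-\tfrac12G-\tfrac R4N^\circ\big).\tag{4}$$

The constant $C_1$ does not depend on $R$. Call a policy *relaxed* if $\frac12G+\frac R4N^\circ\le(C_1+1)N$. At every other policy, the bracket in (4) is at most $-N$.

**Lemma C.1 (Relaxed policies).** *For $R$ large, every relaxed policy satisfies*

$$M\ge a/2,\qquad D\le C_R,\qquad D\le C/R+e_R(M),$$

*where $e_R(M)\to0$ as $M\to\infty$.*

*Proof.* We have $G\le CN$ and $N^\circ\le CN/R\le N/4$. At least $N/2$ survivors have $x_i\le2M$. So some survivor has $a\le x_i\le2M$ and $x_i\xi_i^2\le C$. This gives $M\ge a/2$ and $m_i\le C_RM$. By (2), $\log N-H\le C_R$. Therefore $D\le C+\varepsilon(\log N-H)\le C_R$.

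For the last bound we may take $M$ large. Let $E=\{i\in A:x_i<c_0M/e\}$. The minimum of $x\log^2(c_0M/x)$ over $[a,c_0M/e]$ tends to infinity with $M$. Since $G\le CN$, it follows that $|E|/N\le C/R+o(1)$ as $M\to\infty$.

Put $\pi'=\pi^A(\cdot\mid A\setminus E)$. Lemma A.1 gives $V(A)-J(\pi')\le C|E|/N$ and $\pi'_i\le Cp_i$. By concavity of $J$,

$$J(\pi')-J(p)\le\sum_i\pi'_i\xi_i\le C\sum_ip_i|\xi_i|\le C\sqrt{\gamma G}\le C/\sqrt M.\qquad∎$$

### C.2 Control over Subexponential Times

**Proposition C.2 (Tracking).** *Let $\bar T\to\infty$ with $\gamma\log\bar T\to0$. For every $d>0$ and $\underline M<\infty$ there is a tight stopping time $\tau_0$ such that $M(\tau_0)\ge\underline M$ and*

$$\mathbb P\big(D(t)\le d\text{ for all }t\in[\tau_0,\bar T]\big)\to1.$$

*Proof.* By Lemma C.1, we can choose $R$ and then enlarge $\underline M$ so that $D+1/M\le d/2$ at all relaxed policies with $M\ge\underline M$.

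*Step 1: the first relaxed time after a fixed time $s$ is tight.* By Lemma A.2(b), some deterministic $s'\in[s,s+1]$ has $\mathbb E\ell(s')\le C_s$. Apply the maximal inequality to the supermartingale supplied by (4). With probability at least $1-e^{-1/\gamma}$,

$$Y(t)-Y(s')+\int_{s'}^tN\le1/\gamma$$

up to the first relaxed time after $s'$. Now $N$ is nonincreasing, $H(t)\le\log N(t)$, and $H(s')\ge\log(1/\gamma)-\ell(s')$. Writing $y=\gamma N(t)$, we obtain

$$(t-s')\,y\le\varepsilon\log y+C_R(1+\ell(s')).$$

Divide by $y$ and maximize over $y>0$. This gives $t-s'\le\varepsilon\exp\{C_R(1+\ell(s'))/\varepsilon\}$, which is tight.

*Step 2: persistence.* Let $\Lambda=Y+V(A)/\gamma$, so that $D\le\gamma\Lambda\le D+1/M$. Since $V(A(t))$ is nonincreasing, $\Lambda$ jumps only downward.

Let $\tau$ be the first relaxed time after some stopping time. The bounds of Lemma C.1 hold at $\tau$ by right-continuity. Suppose a constant $b$ bounds $\gamma\Lambda$ at $\tau$ and at all later relaxed times. By (4), $e^\Lambda$ has drift at most $C_1Ne^{b/\gamma}$ after $\tau$, and $N\le2/(a\gamma)$. For each $\delta>0$, optional stopping gives

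$$\mathbb P\Big(\sup_{[\tau,\tau+\bar T]}D>b+\delta\Big)\le(1+C_R\bar T/\gamma)\,e^{-\delta/\gamma}\to0.\tag{5}$$

*Step 3: $M$ reaches $\underline M$.* Apply (5) at the first relaxed time, with $b=C_R$. With probability tending to one, $D\le C_R+1$ from then until $\bar T$.

As long as this bound holds and $M<\underline M$, Lemma A.1 bounds all capacities of survivors by a constant. During the same period, $N\ge1/(\gamma\underline M)$. Lemma B.1, applied to the at most $2/(a\gamma)$ survivors, bounds the expected length of this period by a constant. So $M$ reaches $\underline M$ at a tight time.

Let $\tau_0$ be the next relaxed time. It is tight by Step 1. Apply (5) with $b=\delta=d/2$. ∎

## D The Extinction Cascade

### D.1 Stages

Fix a small $h>0$ and an $\eta>0$. Fix also finitely many sets $L_k$ whose initial masses are bounded away from zero. This appendix does not use (A4).

Take $\tau_0$ from Proposition C.2, with $d=h^4$, $\bar T=T^{9/c_0}$, and $\underline M$ large in terms of $h$ and $\eta$. Write $A_j,N_j,M_j$ for the values at $\tau_j$, and set

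$$\tau_{j+1}=\inf\{t:N(t)\le(1-h)N_j\}.$$

*Stage $j$* is the interval $[\tau_j,\tau_{j+1})$. It is *active* if $M_j\le\bar M:=2\log T/(\varepsilon c_0)$. By (A3), $N_j\to\infty$ uniformly over active stages.

For stage $j$ and $i\in A_j$, let $\omega_i=N_j\pi_i^{A_j}\in[c_0,1/c_0]$. These numbers have average one. Let $\theta_j$ be the $\lceil2hN_j\rceil$-th smallest of them, and define

$$\sigma_j=\frac1{N_j}\sum_{i\in A_j}|\omega_i-1|,\qquad W_j=V(A_j)-\varepsilon\log N_j,\qquad z_{k,j}=\frac{Z_{L_k}(\tau_j)}{N_j}.$$

Fewer than $2hN_j$ of the $\omega_i$ lie below $\theta_j$. Hence $(1-2h)\theta_j\le1$ and $\sigma_j/2\le2h+(1-\theta_j)_+$. Together these give

$$\theta_j\le1-\sigma_j/2+6h.\tag{6}$$

Call $i\in A_j$ *protected* if $\omega_i\ge\theta_j+C_4\sqrt h$. The constant $C_4$ is chosen in the next proof.

**Proposition D.1 (One stage).** *With probability at least $1-\eta-o(1)$, every active stage satisfies the following.*

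*(a) $hN_j\le N_j-N_{j+1}\le2hN_j$, and $V(A_j)-J(p(t))\le Ch$ throughout the stage.*

*(b) $Z_E(\tau_j)\ge|E|-Ch^2N_j$ for all $E\subset A_j$.*

*(c) $\tau_{j+1}\le\tau_0+2\exp\{2\varepsilon M_j(1+C\sqrt h)\}$.*

*(d) $W_{j+1}-W_j\ge h(\varepsilon\sigma_j/2-C\sqrt h)$.*

*(e) If all traces of $L_k\cap A_j$ are protected, then $z_{k,j+1}\ge(1+h)z_{k,j}-2N_j^{-1/2}$.*

*Proof.* Let $\zeta$ be the first time after $\tau_0$ at which $D>h^4$. We stop all stages at $\zeta$, and check below that this changes nothing.

*Deterministic bounds.* Lemma A.1(c) gives $V(A_j)-J(p(t))\le Ch$ during the stage. By Lemma A.1(b), throughout the stage,

$$|m_i/M_j-\omega_i|\le C_2\sqrt h\qquad(i\in A_j).\tag{7}$$

At time $\tau_j$, the same lemma shows that all but $Ch^2N_j$ survivors have $x_i\ge c_0M_j/2$. This proves (b) for large $\underline M$.

Apply Lemma A.1(b) also to $p(\tau_{j+1})$, on the face occupied just before that time. It shows that at most $Ch^2N_j$ traces vanish at that instant. Thus

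$$N_j-N_{j+1}\le(h+Ch^2)N_j,\tag{8}$$

which completes (a).

*Duration.* Consider the $\lceil2hN_j\rceil$ traces with the smallest $\omega_i$. At least $hN_j$ of them are alive throughout the stage. By (7), Lemma B.1 applies to them with $m=(\theta_j+C_2\sqrt h)M_j$. By Markov's inequality, for a suitable $C_3$, the stopped stage lasts longer than

$$T_j:=\exp\{2\varepsilon M_j(\theta_j+C_3\sqrt h)\}$$

with conditional probability at most $C_hM_je^{-2\varepsilon\sqrt hM_j}$.

*Protected traces.* Put $m=e^{-h}(\theta_j+(C_4-C_2)\sqrt h)M_j$. Choose $C_4$ so large that $e^{2\varepsilon(1-2h)m}\ge T_j$. Let $P$ be the set of protected traces. By (7), Lemma B.2 applies to $P$ and to each $P\cap L_k$, up to time $\tau'=\tau_{j+1}\wedge\zeta\wedge(\tau_j+T_j)$. Each of these sets $E$ therefore satisfies

$$Z_E(\tau')\ge(1-h^2)Z_E(\tau_j)-\sqrt{N_j},\tag{9}$$

except with conditional probability $Ce^{-c_h\sqrt{N_j}}$.

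*All stages together.* The $M_j$ grow at least geometrically, starting from at least $\underline M$. The $N_j$ decrease at least geometrically, and they diverge uniformly over active stages. For large $\underline M$, the conditional failure probabilities therefore sum to at most $\eta+o(1)$ along every path.

By (6), and because $M_{j+1}-M_j\ge h\underline M$,

$$\sum_{l\le j}T_l\le2\exp\{2\varepsilon M_j(1+C\sqrt h)\}\le2T^{8/c_0}.$$

Proposition C.2 now shows that, outside a further event of vanishing probability, $\zeta$ occurs after all active stages. This proves (c) and gives $\tau'=\tau_{j+1}$. Part (e) follows from (9) and $N_{j+1}\le(1-h)N_j$.

*Progress.* By (b) and (9), at most $Ch^2N_j$ protected traces die during the stage. Together with (8), this gives

$$b:=\pi^{A_j}(A_j\setminus A_{j+1})\le h(\theta_j+C\sqrt h).$$

Lemma A.1(c) gives $W_{j+1}-W_j\ge\varepsilon h-\varepsilon b-Cb^2$. Now (6) yields (d). ∎

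### D.2 The First and Last Stages

**Lemma D.2 (Good event).** *There are constants $b_j>0$, independent of $\gamma$, with the following property. For each fixed $j^\star$, with probability at least $1-2\eta-o(1)$, the conclusions of Proposition D.1 hold and:*

*(a) for $j\le j^\star$ and all $k$, we have $z_{k,j}\ge b_j$, and $z_{k,j+1}\ge(1+h/2)z_{k,j}$ whenever all of $L_k\cap A_j$ is protected;*

*(b) $M_{j^\star}\le\sqrt{\log T}$, and $T$ lies in an active stage with index greater than $j^\star$.*

*Proof.* Work on the event of Proposition D.1. If $\tau_j$ is tight, then so is $M_j\le\chi(\tau_j)$, by Lemma A.2(a). Stage $j$ is then active with probability tending to one, and $\tau_{j+1}$ is tight by Proposition D.1(c). By induction, $\tau_j$ and $M_j$ are tight for each fixed $j$.

For small $h$ we have $\Gamma\ge1$, so $1-e^{-\Gamma x}\ge x/(1+x)$. Cauchy–Schwarz gives

$$\gamma Z_{L_k}\ge p(L_k)^2/(1+\chi).$$

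Since $\gamma N_j\le1$, Lemma A.2 shows that $1/z_{k,j}$ is tight. Choose $b_j$ so that $\min_kz_{k,j}<b_j$ has limiting probability at most $\eta2^{-j-1}$. The growth claim in (a) follows from Proposition D.1(e), since $N_j\to\infty$.

For (b), let $j$ be the first stage with $M_j\ge\bar M/2$. It is active by Proposition D.1(a). By (2), Lemma B.2 applies to $A_j$ on $[\tau_j,\tau_j+T]$, with $m=e^{-h}c_0M_j$ and $y=\sqrt{N_j}$. Outside an event of vanishing probability, it gives

$$N(\tau_j+T)\ge(1-Ch^2)N_j>(1-h)N_j.$$

Hence $\tau_{j+1}>T$. Finally, $\tau_{j^\star+1}$ is tight while $T\to\infty$. ∎

## E Proofs of the Theorems

### E.1 A Deterministic Lemma on Lumps

Assume (A4). For a probability vector $\nu$ on the lumps, put

$$W(\nu)=\max_q\{f(q)-\varepsilon\,\mathrm{KL}(q\|\nu)\}\le f^\star .$$

By strict concavity, the maximizer is the unique solution of

$$q_k=\nu_k\omega_k,\qquad \omega_k=\frac{e^{\partial_kf(q)/\varepsilon}}{\sum_l\nu_le^{\partial_lf(q)/\varepsilon}} .$$

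These equations are continuous in $(\nu,q)$. Therefore $q$, $\omega$, $W=f(q)-\varepsilon\sum_kq_k\log\omega_k$ and $\sigma:=\|q-\nu\|_1$ are continuous functions of $\nu$ on the closed simplex.

Let $\nu^j_k=|A_j\cap L_k|/N_j$. The equilibrium $\pi^{A_j}$ is uniform within lumps. Hence $W_j=W(\nu^j)$, $\sigma_j=\sigma(\nu^j)$, and $\omega_i=\omega_k(\nu^j)$ for $i\in A_j\cap L_k$.

**Lemma E.1 (Ascent).** *Fix $\delta>0$ and a constant $C$. For all sufficiently small $h$ and every positive sequence $(b_j)$, there is a $j^\star$ with the following property. Suppose a finite sequence $(\nu^j)$ satisfies:*

1. *$\|\nu^{j+1}-\nu^j\|_1\le4h$;*
2. *$W(\nu^{j+1})-W(\nu^j)\ge h(\varepsilon\sigma(\nu^j)/2-C\sqrt h)$;*
3. *there are numbers $z_{k,j}\le1$ such that, for $j\le j^\star$, we have $z_{k,j}\ge b_j$, and $z_{k,j+1}\ge(1+h/2)z_{k,j}$ whenever $\omega_k(\nu^j)\ge1+C\sqrt h$.*

*Then $W(\nu^j)\ge f^\star-\delta$ for all $j\ge j^\star$.*

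*Proof.* *Rest points.* Let $\Sigma=\{\sigma=0\}$. At $\nu\in\Sigma$, the derivatives $\partial_kf(\nu)$ agree on the support of $\nu$. So $\nu$ maximizes $f$ on its face, and $W(\nu)=f(\nu)$.

Two maximizers of the concave quadratic $f$ on the same face have the same value and the same gradient. Thus $(W,\omega)$ takes finitely many values on $\Sigma$. Its level sets split $\Sigma$ into finitely many disjoint compact *pieces*.

If all $\omega_k\le1$ on a piece, then the global optimality conditions for $f$ hold there, and $W=f^\star$. Call the other pieces *bad*. Each bad piece has some $\omega_k>1$.

*The target is invariant.* Shrink $\delta$ so that no piece has a value in $[f^\star-\delta,f^\star)$. Then $\sigma$ is bounded away from zero on $\{f^\star-\delta\le W\le f^\star-\delta/2\}$. For small $h$, $W$ increases on this set, and no step changes $W$ by more than $\delta/2$. The sequence therefore cannot leave $\{W\ge f^\star-\delta\}$.

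*Neighborhoods.* Choose $\rho>0$ so that the closed $2\rho$-neighborhoods of the pieces are disjoint, and so that some fixed $\omega_k$ is at least $1+\rho$ on each bad neighborhood. Let $s>0$ be a lower bound for $\sigma$ at distance at least $\rho$ from $\Sigma$, and put $\Delta=\varepsilon\rho s/32$.

Choose $\rho'<\rho$ so that, within distance $\rho'$ of a piece, $W$ differs from the value of that piece by less than $\min(\Delta/3,\delta)$. Call these smaller neighborhoods *cores*. For small $h$, every step starting outside the cores raises $W$ by at least a fixed multiple of $h$. From any point, a core is therefore reached in a bounded number of steps.

*Leaving a bad core.* Suppose $\nu^j$ lies in a bad core. By hypothesis 3, the sequence leaves the surrounding $2\rho$-neighborhood within $1+\log(1/b_j)/\log(1+h/2)$ steps.

Consider the path from its last visit to this core before that exit, up to its next visit to any core. At least $\rho/(8h)$ of its steps start at distance between $\rho$ and $2\rho$ from the piece. Each of them gains at least $\varepsilon hs/4$. Only the first step of the path can lose, and it loses at most $Ch^{3/2}<\Delta/3$. The total gain exceeds $2\Delta/3$, so the next core belongs to a piece of strictly higher value.

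There are finitely many pieces. A core of value $f^\star$ is therefore reached by an index $j^\star$ that depends only on $\delta$, $h$, $(b_j)$ and the fixed data. That core lies in the invariant target set. ∎

### E.2 Proof of Theorem 4.1

Fix $\delta,\eta>0$ and take $h$ small. Take $(b_j)$ from Lemma D.2, and then $j^\star$ from Lemma E.1. Work on the event of Lemma D.2.

By Proposition D.1, Lemma D.2 and (6), the active stages satisfy the hypotheses of Lemma E.1. So at every time $t$ in an active stage $j\ge j^\star$,

$$J(p(t))\ge V(A_j)-Ch\ge f^\star-\delta+\varepsilon\log N(t)-Ch .$$

Equivalently,

$$\big[f^\star-J_0(p(t))\big]+\varepsilon\big[\log N(t)-H[p(t)]\big]\le\delta+Ch.\tag{10}$$

Both brackets are nonnegative, and the second is the divergence from the uniform law on $A(t)$. By Lemma D.2(b), (10) holds at $t=T$. Since $\delta,h,\eta$ can be arbitrarily small, this proves parts 1 and 2.

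*Upper bound on $N(T)$.* If $T$ lies in stage $j$, Proposition D.1(c) gives $T\le\tau_0+2\exp\{2\varepsilon M_j(1+C\sqrt h)\}$. Since $\tau_0$ is tight,

$$N(T)\le N_j\le\big(1+C\sqrt h+o_{\mathbb P}(1)\big)\,n_\star .$$

*Lower bound on $N(T)$.* All maximizers of $f$ have the same gradient. Let $\mathcal K$ be the set of lumps on which this gradient is largest. Every maximizer is supported in $\mathcal K$.

Fix $\kappa\in(0,1/4)$. By compactness and Pinsker's inequality, for small $\delta$ and $h$, (10) has two consequences:

- at least a fraction $1-2\kappa$ of the survivors lie in lumps of $\mathcal K$;
- those traces satisfy $e^{(\phi_i-\bar\phi)/\varepsilon}\ge1-\kappa$.

Let $j$ be the first stage with $2\varepsilon M_j\ge(1+3\kappa)\log T$. This stage is active, its index exceeds $j^\star$, and $N_j\ge(1-2h)n_\star/(1+3\kappa)$.

If $\tau_j\ge T$, then $N(T)\ge N_j$. Otherwise, apply Lemma B.2 to the traces of $A_j$ in lumps of $\mathcal K$, with $m=e^{-h}(1-\kappa)M_j$ and $y=\sqrt{N_j}$. Stop at $T$, or earlier if one of their capacities falls below $e^hm$. For small $h$ we have $T\le e^{2\varepsilon(1-2h)m}$, so the lemma applies.

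On our event, (2) and (10) rule out the earlier stop. Using Proposition D.1(b), we obtain

$$N(T)\ge(1-2\kappa-Ch^2)N_j$$

outside an event of vanishing probability. Since $\kappa,h,\eta$ can be arbitrarily small, part 3 follows. ∎

### E.3 Proof of Theorem 5.2

Use Appendix D with the single set $L_1=\mathcal C$, and work on the event of Lemma D.2. Write $z_j=z_{1,j}$, and let $\iota_j$ be the fraction of $A_j$ outside $\mathcal C$. By Proposition D.1(b), active stages satisfy

$$1-\iota_j-Ch^2\le z_j\le1-\iota_j .$$

Suppose that $z_j\le1-4h$. Then $\iota_j\ge3h$, so $\theta_j$ is at most the largest $\omega_i$ with $i\notin\mathcal C$. By Lemma A.1(a), every surviving $c\in\mathcal C$ has $\omega_c\ge e^{g/\varepsilon}\theta_j$. For small $h$, all these traces are protected. For small $\gamma$, Proposition D.1(e) then gives $z_{j+1}\ge(1+h/2)z_j$, provided $z_j\ge\min(b_0,1/2)$.

Suppose instead that $z_j>1-4h$. Then $\iota_{j+1}\le4h/(1-2h)$, so $z_{j+1}\ge1-6h$ if stage $j+1$ is active.

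Since $z_0\ge b_0$, there is a $j^\star$, depending only on $b_0$ and $h$, such that $z_j\ge1-6h$ in all active stages $j\ge j^\star$. By Lemma D.2(b), $T$ lies in such a stage. Proposition D.1(a) and Lemma A.1 give

$$1-p(T)(\mathcal C)\le6h/c_0+C\sqrt h$$

with probability at least $1-2\eta-o(1)$. Let $h$ and $\eta$ tend to zero. ∎
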